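# Limiting Adaptivity in Intervention-Only Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Hard interventions can identify a causal DAG even when its pathways cancel. Mazaheri, Zhang and Uhler (2026) showed that $\mathcal O(n^2)$ interventions on at most $\kappa+1$ variables suffice when every non-adjacent pair has local connectivity at most $\kappa$. Their algorithm designs each experiment from earlier outcomes and can need $\Omega(n)$ consecutive rounds, whereas laboratories work in a few large batches. We determine how much of this waiting is necessary. For fixed $\kappa\ge1$ and any fixed cardinality limit above $\kappa$, learning the graph in $r$ rounds takes $\Theta(n^{1+\lceil\kappa/r\rceil})$ interventions. Exactly $\kappa$ rounds are therefore needed for a quadratic budget, however large or deep the graph is. The algorithm is deterministic and reads only change sets. The lower bound holds for randomized algorithms that see entire interventional distributions. When up to $k$ variables can be perturbed together and $k$ grows with $n$, the optimal number of change-set tests is $n(n/k)^{\lceil\kappa/r\rceil}$, up to a logarithmic factor.

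## 1 INTRODUCTION

**Intervention-Only Discovery.** Most causal discovery algorithms infer the absence of an edge from a conditional independence (CI). This inference fails when a direct effect is offset by an indirect one. Mazaheri et al. (2026) avoid the problem by knocking out the indirect paths before probing the direct one. Their assumption, intervention-immediacy (II) faithfulness, asks a child to respond to its parent only once no other path joins them.

**Cardinality.** If any number of variables can be perturbed together, every edge can be tested in one batch, by knocking out everything except its endpoints. In practice an experiment perturbs at most $k$ variables, so the knockouts must form a small vertex cut of a graph that is not yet known. The $k$-RIC algorithm of Mazaheri et al. (2026) finds these cuts as it goes. It prunes the transitive closure one edge at a time and computes each cut in the partly pruned graph.

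**Rounds.** A cardinality limit thus creates a second cost, the number of times we must wait for results before designing further experiments.

**Example 1.** Let $v_i\to v_{i'}$ whenever $1\le i'-i\le\kappa$, and let $k=\kappa+1$. A spurious edge has no small cut in the working graph until shorter spurious edges have been removed. Even if all edges that $k$-RIC could test are tested at once, pruning takes at least $n-\kappa-1$ rounds (Appendix A.1).

At the other extreme, performing all $\Theta(n^{\kappa+1})$ permitted interventions requires no waiting. We ask what lies between these two designs.

### 1.1 Contributions

We show that, for fixed $k>\kappa\ge 1$, the optimal number of interventions for $r$ rounds is
$$\Theta\big(n^{1+\lceil \kappa/r\rceil}\big).$$
The exponent is always an integer. For example, $\kappa=6$ gives the following costs.

| Rounds | 1 | 2 | 3, 4 or 5 | 6 or more |
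|---|---|---|---|---|
| Interventions | $\Theta(n^7)$ | $\Theta(n^4)$ | $\Theta(n^3)$ | $\Theta(n^2)$ |

In particular, the cardinality and the quadratic budget of $k$-RIC can be achieved in $\kappa$ rounds, and no algorithm achieves them in fewer. If no bound on connectivity is known, our algorithm returns the $k$-robust transitive closure in $k-1$ rounds.

We also determine what larger interventions buy. They reduce the number of change-set tests to $n(n/k)^{\lceil\kappa/r\rceil}$, up to a factor $\log n$, so the exponent $\lceil\kappa/r\rceil$ persists at every cardinality.

### 1.2 Overview

Section 3 reduces each round to a design problem: list sets that include a valid cut for every edge that should be removed, before learning which cuts are valid. Section 4 solves it. If the $c$-robust transitive closure is known, then the minimum cut closest to a probed variable is determined by one vertex, plus one more for each unit by which its size exceeds $c$. Section 5 gives matching lower bounds, using graphs in which each parent of a variable hides the next.

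### 1.3 Related Works

**Discovery from Marginal Changes.** Tian and Pearl (2001) showed that marginal changes under single-variable perturbations identify the transitive reduction. Bello and Honorio (2018) recover the other edges with $\mathcal O(n^2)$ adaptive queries that clamp known parents. Kocaoglu et al. (2017) expose them with large random interventions. The closest work is Mazaheri et al. (2026), from which we take II faithfulness, change sets, robust closures and pruning by vertex cuts. To our knowledge, the trade-off with rounds has not been studied in this setting.

**Limited Adaptivity.** Choo and Shiragur (2023) introduced $r$-round designs for *orienting* a known essential graph, with the tight approximation ratio $\Theta(rn^{1/r})$ for $r\le\log n$. There, a non-adaptive design with $n$ single-node interventions always suffices. Here the adjacencies are unknown, and the cost of non-adaptivity grows with $\kappa$. Afshar and Goodrich (2022) learn tree-like DAGs in few rounds of path queries, without vertex deletions.

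**Cuts and Matroids.** We use closest sets and their matroid as presented by Kratsch and Wahlström (2012). The branching in Lemma 5 follows the enumeration of important separators (Marx, 2006; Razgon, 2011). Those tools concern a known graph. Our main step, Lemma 3, locates a closest cut of an *unknown* graph from its robust closure. Our lower bound reveals a hidden structure one layer at a time, as in Karp et al. (1988) and Balkanski and Singer (2018).

## 2 Preliminaries

### 2.1 Notation

The true graph $\mathcal G$ is a DAG on a set $V$ of $n$ variables. We identify graphs with their edge sets and write $\mathrm{PA}_{\mathcal G}(v)$ for the parents of $v$. All paths are directed.

A *detour* from $a$ to $b$ is a path with at least two edges. An *$(a,b)$-cut* is a subset of $V\setminus\{a,b\}$ that meets every such detour. Its minimum size is $\kappa_{\mathcal G}(a,b)$, which by Menger's theorem is the largest number of internally disjoint detours. Let $\kappa_{\max}$ be the maximum of $\kappa_{\mathcal G}(a,b)$ over $(a,b)\notin\mathcal G$.

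For $c\ge1$, the *$c$-robust transitive closure* is
$$\mathcal C_c=\mathcal G\cup\{(a,b):\kappa_{\mathcal G}(a,b)\ge c\}.$$
These DAGs decrease with $c$. The first is the transitive closure, and $\mathcal C_c=\mathcal G$ once $c>\kappa_{\max}$.

### 2.2 Interventions and Faithfulness

We work with causally sufficient structural causal models. Each variable has one hard intervention, which replaces its mechanism by an exogenous one. Applying these to a set $S$ gives the intervention $I(S)$, of cardinality $|S|$. For disjoint $A,B$, the change set $\mathrm{CHG}(A\mid B)$ consists of the variables whose marginals under $I(A\cup B)$ and $I(B)$ differ.

A model is *II faithful* if $b\in\mathrm{CHG}(A\mid B)$ whenever, for some $a\in A$, the edge $a\to b$ is the only path from $a$ to $b$ in $\mathcal G-B$. Every model also satisfies *locality*: a variable can change only if it is reachable from $A$ in $\mathcal G-B$.

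A *test* $(a,Z)$ returns $\mathrm{CHG}(\{a\}\mid Z)$ and costs two interventions. Our algorithms use only the following consequence of II faithfulness and locality:
$$Z\text{ is an }(a,b)\text{-cut of }\mathcal G\quad\Longrightarrow\quad\big[\,b\in\mathrm{CHG}(\{a\}\mid Z)\iff(a,b)\in\mathcal G\,\big].\tag{1}$$

### 2.3 Closest Sets

Fix a DAG and a vertex $a$, and consider subsets of $V\setminus\{a\}$. A set $Z$ *blocks* $T$ if every path from $a$ to $T$ contains a vertex of $Z$, possibly its last vertex. Let $\rho(T)$ be the minimum size of a blocker of $T$. A set $Z$ is *closest* if it is the only set of size at most $|Z|$ that blocks $Z$.

We use two standard facts. See Kratsch and Wahlström (2012, Sections 2–3), with the children of $a$ as the source set.

- **(F1)** $\rho(T)$ is the largest number of paths from $a$ to $T$ that pairwise share only $a$. The function $\rho$ is the rank function of a matroid (Perfect, 1968).
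- **(F2)** Exactly one minimum blocker of $T$ is closest. We denote it by $\mathrm{cl}(T)$. It can be computed in polynomial time.

Write $\mathrm{span}(T)=\{x:\rho(T\cup\{x\})=\rho(T)\}$. If $Z$ is closest, then $\rho(Z)=|Z|$, and a blocker of $Z\cup\{x\}$ of size $|Z|$ must be $Z$ itself. This gives the first part of the next fact. The second part follows because $\mathrm{cl}(T)$ spans $T$ and has the same rank.

- **(F3)** A closest set is independent and blocks exactly the vertices in its span. The sets $T$ and $\mathrm{cl}(T)$ have the same span.

When needed, we indicate the graph and the source, as in $\rho^{\mathcal C}_a$ and $\mathrm{cl}^{\mathcal C}_a$.

## 3 Assumptions and Framework

We assume II faithfulness throughout and treat outcomes as exact.

**Definition 1 ($r$-Round Algorithm).** An $r$-round algorithm submits at most $r$ batches of interventions, each intervention of cardinality at most $k$. A batch may depend only on the outcomes of earlier batches and on random coins. The algorithm is *test-based* if its batches consist of tests and it sees only their change sets.

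Like $k$-RIC, our algorithms are test-based. Between rounds they hold a robust closure $\mathcal C_c$. From it they can compute the graph of *confirmed edges*,
$$\mathcal H_c=\{(u,v)\in\mathcal C_c:\kappa_{\mathcal C_c}(u,v)<c\}.$$

**Lemma 1.** For every $c\ge1$:

1. A set of size less than $c$ is an $(a,b)$-cut of $\mathcal G$ if and only if it is one of $\mathcal C_c$.
2. $\mathcal H_c\subseteq\mathcal G\subseteq\mathcal C_c$.
3. Every edge of $\mathcal C_c\setminus\mathcal H_c$ has $c$ internally disjoint detours in $\mathcal H_c$.

Thus every edge still in doubt is accompanied by $c$ disjoint paths that are known to exist. The proof is in Appendix A.2.

**Definition 2 (Complete Batch).** Let $d>c$. A batch of tests is *$(c,d)$-complete* if, for every $(a,b)\in\mathcal C_c\setminus\mathcal C_d$, it contains a test $(a,Z)$ such that $b\notin Z$ and $Z$ includes a minimum $(a,b)$-cut of $\mathcal G$.

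**Lemma 2.** The tests $(a,\emptyset)$, $a\in V$, determine $\mathcal C_1$. The graph $\mathcal C_c$ and the outcomes of a $(c,d)$-complete batch determine $\mathcal C_d$. Both computations take time polynomial in $n$ and the batch size.

We do not need to know in advance which test serves which edge. After the batch has run, we prune from short edges to long ones and look up each test when it is needed. The proof is in Appendix A.3.

## 4 Algorithm

### 4.1 Anticipating a Cut

Fix $c\ge1$ and abbreviate $\mathcal C=\mathcal C_c$ and $\mathcal H=\mathcal H_c$. For a spurious edge, the minimum cut in $\mathcal C$ may be too large to use, while a cut in $\mathcal H$ may be bypassed by an unconfirmed true edge. We combine the two graphs by taking the targets from $\mathcal H$ and the paths from $\mathcal C$.

**Lemma 3.** Let $(a,b)\in\mathcal C\setminus\mathcal G$ and $Z=\mathrm{cl}_a^{\mathcal G}(\mathrm{PA}_{\mathcal G}(b))$. Then $Z$ is a minimum $(a,b)$-cut of $\mathcal G$ and is closest to $a$ in $\mathcal C$. Moreover, there is an edge $(a,v)\in\mathcal C\setminus\mathcal H$ such that
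$$Z\text{ blocks }\mathrm{PA}_{\mathcal H}(v)\text{ in }\mathcal C\qquad\text{and}\qquad\rho^{\mathcal C}_a(\mathrm{PA}_{\mathcal H}(v))\ge c.$$

The vertex $v$ is the first one that $a$ reaches in $\mathcal C-Z$ but not in $\mathcal G-Z$, and it need not be $b$. A spurious edge jumps over $Z$ into $v$, and all $c$ confirmed detours of that edge must pass through $Z$. The full proof is in Appendix A.4.

The confirmed parents of $v$ therefore account for at least $c$ units of the rank of $Z$. Only the rest has to be guessed.

**Lemma 4.** In Lemma 3, $Z=\mathrm{cl}^{\mathcal C}_a(\mathrm{PA}_{\mathcal H}(v)\cup X)$ for some $X\subseteq Z$ with $|X|\le|Z|-c$.

*Proof.* Work in $\mathcal C$ and let $P=\mathrm{PA}_{\mathcal H}(v)$. By (F3), $\rho(P\cup Z)=|Z|$. Extend a basis of $P$ to a basis of $P\cup Z$ by adding a set $X\subseteq Z$. Then $|X|=|Z|-\rho(P)\le|Z|-c$ and $\rho(P\cup X)=|Z|$. So $Z$ is a minimum blocker of $P\cup X$. It is closest, so (F2) gives the claim. ∎

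### 4.2 Restricted Cardinality

Lemma 4 gives a short list of cuts that can be computed from $\mathcal C$ alone.

> **Algorithm 1: Batched $k$-RIC**
>
> **Require:** cardinality limit $k\ge2$; number of rounds $r$.
> **Ensure:** the $k$-robust transitive closure $\mathcal C_k$.
>
> 1. Set $j=\lceil(k-1)/r\rceil$.
> 2. Run all tests $(a,Z)$ with $|Z|\le j$ as one batch. Use Lemma 2 to compute $\mathcal C_1$ and then $\mathcal C_{j+1}$. Set $c=j+1$.
> 3. While $c<k$:
>    - Set $d=\min(c+j,k)$ and compute $\mathcal H_c$.
>    - For each $(a,v)\in\mathcal C_c\setminus\mathcal H_c$ and each $X\subseteq V\setminus\{a\}$ with $|X|<d-c$, compute $Z=\mathrm{cl}_a^{\mathcal C_c}(\mathrm{PA}_{\mathcal H_c}(v)\cup X)$. Schedule $(a,Z)$ if $|Z|<d$.
>    - Run the scheduled tests as one batch, compute $\mathcal C_d$ by Lemma 2, and set $c=d$.
> 4. Return $\mathcal C_k$.

**Theorem 1.** For every II faithful model, Algorithm 1 returns $\mathcal C_k$. It uses at most $r$ rounds, cardinality at most $k$, and at most $r\,n^{1+\lceil(k-1)/r\rceil}$ tests. Its running time is polynomial in this bound. If $k>\kappa_{\max}$, it returns $\mathcal G$.

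*Proof.* The first batch is $(1,j+1)$-complete because it contains every cut of size at most $j$. In a later round, let $(a,b)\in\mathcal C_c\setminus\mathcal C_d$. Then $(a,b)\notin\mathcal G$, and the cut $Z$ of Lemma 3 has size less than $d$. By Lemma 4, the test $(a,Z)$ is scheduled. Every batch is therefore complete, and Lemma 2 gives correctness.

Since $1+rj\ge k$, there are at most $r$ rounds. An $(n-1)$-element set has at most $n^i$ subsets of size at most $i$. So the first round has at most $n\cdot n^j$ tests, and each later round has at most $n^2\cdot n^{j-1}$. ∎

When $r=k-1$, the set $X$ is always empty. Each round after the first then schedules at most one test for each edge still in doubt.

### 4.3 Surplus Cardinality

Suppose now that $\kappa_{\max}\le\kappa$ and that $k$ is much larger than $\kappa$. One intervention can then contain many candidate cuts. To pack them, we need to describe the cut of Lemma 3 as a union of small pieces.

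**Lemma 5.** For each $(a,v)\in\mathcal C\setminus\mathcal H$, one can compute from $\mathcal C$ at most $(\kappa+1)^\kappa$ sets of size at most $\kappa$ with the following property. If $Z$ and $v$ are as in Lemma 3 and $|Z|\le\kappa$, then one of these sets is a subset of $Z$ of size at least $c$.

**Theorem 2.** Fix $\kappa\ge1$. For all $r\ge1$ and $\kappa<k\le n$, a deterministic test-based $r$-round algorithm of cardinality at most $k$ learns every II faithful model's graph with $\kappa_{\max}\le\kappa$, using
$$\mathcal O\big(n\,(n/k)^{\lceil\kappa/r\rceil}\log n\big)$$
tests. The implied constant depends only on $\kappa$.

For each probed variable, every required cut is a union of at most $\lceil\kappa/r\rceil$ pieces from a list of length $\mathcal O(n)$. We handle the pieces in groups of $\Theta(k)$. The proofs are in Appendices A.5 and A.6.

## 5 Lower Bounds

Fix $\kappa,r\ge1$ and set
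$$j=\lceil\kappa/r\rceil,\qquad s=j-1,\qquad h=rs+1\le\kappa,\qquad m=\lfloor n/(\kappa+2)\rfloor.$$

Take layers $L_0,\dots,L_h$ of $m$ vertices each, together with $m$ sinks. Leave any other vertices isolated. Draw all edges from $L_t$ to $L_{t'}$ for $t>t'$. Give each sink $b$ one parent $\pi_b(t)$ in each layer $L_t$. The map $b\mapsto\pi_b(0)$ is a fixed bijection, and the other parents are unknown. Call this graph $\mathcal G_\pi$.

The only non-edges with a detour are pairs $(a,b)$ where $b$ is a sink and $a$ lies in some $L_t$. The set $\{\pi_b(0),\dots,\pi_b(t-1)\}$ is a cut for such a pair. Hence $\kappa_{\max}\le h\le\kappa$.

Define the *depth* of an intervention $S$ at a sink $b$ by
$$\ell_b(S)=\min\{t:\pi_b(t)\notin S\},$$
with $\ell_b(S)=h+1$ if $S$ contains all parents of $b$.

**Lemma 6.** Each $\mathcal G_\pi$ is the graph of two II faithful models with the following properties.

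1. In the first, every variable is deterministic under $I(S)$. A sink $b\notin S$ with $\ell=\ell_b(S)$ takes the value $\{\pi_b(t):t<\ell\}\cup\big(S\cap\bigcup_{t>\ell}L_t\big)$. No other value depends on $\pi$.
2. The second is discrete and strictly positive. The marginal of a sink $b\notin S$ is a fixed injective function of $\ell_b(S)$. No other marginal depends on $\pi$.

The models are given in Appendix A.7. In both, these outcomes say nothing about $\pi_b(t)$ unless the intervention contains all the parents of $b$ in lower layers.

**Theorem 3.** Let $m\ge8$. Suppose a randomized $r$-round algorithm of cardinality at most $k$ returns $\mathcal G$ with probability at least $1/2$ on every II faithful model with $\kappa_{\max}\le\kappa$.

1. On some such model it performs at least $\frac1{32}(m/k)^{1+\lceil\kappa/r\rceil}$ interventions in expectation, even if it sees the entire joint distribution under each one.
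2. If it is test-based, then on some such model it performs at least $\frac1{32}\,m\,(m/k)^{\lceil\kappa/r\rceil}$ tests in expectation.

A sink has $rs+1$ unknown parents, so some round must guess $s+1$ of them together. One intervention serves at most $k$ sinks, which contributes the remaining factor $m/k$. The proof is in Appendix A.8. It also shows that part 1 holds for strictly positive models if the algorithm sees all marginals, and for linear Gaussian models without cancellation if it sees all change sets.

**Corollary 1.** Fix $\kappa,r\ge1$, and consider $r$-round algorithms for II faithful models with $\kappa_{\max}\le\kappa$.

1. For every fixed $k>\kappa$, the optimal number of interventions is $\Theta(n^{1+\lceil\kappa/r\rceil})$. It is $\mathcal O(n^2)$ if and only if $r\ge\kappa$.
2. Uniformly over $\kappa<k\le n$, the optimal number of tests is $n(n/k)^{\lceil\kappa/r\rceil}$, up to a factor $\mathcal O(\log n)$.

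*Proof.* For part 1, combine Theorem 1, run with cardinality $\kappa+1$, with Theorem 3(1). For part 2, combine Theorem 2 with Theorem 3(2). ∎

Theorems 1 and 3 also allow $\kappa$ to grow. If $k>\kappa$ and $k\kappa\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$, then polynomially many interventions suffice if and only if $r=\Omega(\kappa)$.

## 6 Discussion

Mazaheri et al. (2026) introduced local connectivity to measure how many variables must be perturbed together. The same parameter measures how many times an experimenter must wait. Their robust closures also serve as the intermediate states of a design that uses the fewest possible rounds: with a quadratic budget, each round moves from $\mathcal C_c$ to $\mathcal C_{c+1}$. A study that stops early still has the guarantee $\mathcal H_c\subseteq\mathcal G\subseteq\mathcal C_c$.

**Limitations.** We count experiments with exact outcomes and do not analyze sample sizes. The bounds match for fixed $\kappa$. For growing $\kappa$, our $\kappa$-round bound of $\kappa n^2$ tests exceeds that of sequential $k$-RIC by a factor of order $\kappa$. For growing $k$, tightness is proved only for test-based algorithms. Our hard graphs are dense, and sparse graphs may allow better designs. Finally, the bound for algorithms that see joint distributions uses deterministic mechanisms. Under further assumptions that make CI tests informative, those tests can replace the later rounds.

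## A Deferred Proofs

### A.1 Proof of the Claim in Example 1

Call $i'-i$ the length of the edge $v_i\to v_{i'}$. Suppose $t\ge\kappa$ and the working graph contains $\mathcal G$ and all edges of length greater than $t$. An edge $v_i\to v_{i+D}$ with $D\ge t+2$ then has $\kappa+1$ disjoint detours. One passes through $v_{i+1}$ alone, and one passes through $v_{i+D-1}$ alone. If $\kappa\ge2$, the other $\kappa-1$ follow the residue classes modulo $\kappa-1$ among $v_{i+2},\dots,v_{i+D-2}$.

Such an edge has no cut of size less than $k$ and is not tested. By induction, all edges longer than $\kappa+q$ survive $q$ pruning rounds. Removing $v_1\to v_n$ requires $q\ge n-\kappa-1$. ∎

### A.2 Proof of Lemma 1

(1) A cut of $\mathcal C_c$ is a cut of its subgraph $\mathcal G$. Conversely, let $|Z|<c$ and take a detour in $\mathcal C_c$ that avoids $Z$. Each of its edges outside $\mathcal G$ has $c$ disjoint detours in $\mathcal G$, one of which avoids $Z$. Substituting these gives a walk in $\mathcal G-Z$ with at least two edges. By acyclicity, it is a detour.

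(2) An edge $(u,v)\in\mathcal C_c\setminus\mathcal G$ satisfies $\kappa_{\mathcal C_c}(u,v)\ge\kappa_{\mathcal G}(u,v)\ge c$, so it is not confirmed.

(3) Let $(u,v)\in\mathcal C_c\setminus\mathcal H_c$, and let $Z\subseteq V\setminus\{u,v\}$ have size less than $c$. Some detour from $u$ to $v$ in $\mathcal C_c$ avoids $Z$. Choose a longest one. None of its edges has a detour avoiding $Z$, since substitution would give a longer path. So all its edges lie in $\mathcal H_c$. Hence $\kappa_{\mathcal H_c}(u,v)\ge c$, and Menger's theorem applies. ∎

### A.3 Proof of Lemma 2

Draw $a\to b$ whenever $b\ne a$ changes in the test $(a,\emptyset)$. This graph contains $\mathcal H_1$ by (1), and it lies in $\mathcal C_1$ by locality. By Lemma 1(3), its transitive closure is $\mathcal C_1$.

For the second claim, fix a topological order of $\mathcal C_c$. Start from $\mathcal U=\mathcal C_c$ and process the edges by increasing distance between their endpoints in this order. At $(a,b)$, check whether $\kappa_{\mathcal U}(a,b)<d$ and whether the batch has a test $(a,Z)$ with $Z$ an $(a,b)$-cut of $\mathcal U$. If both hold, pick any such test and delete the edge if $b$ did not change. In all other cases, keep the edge.

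We show by induction that exactly the edges of $\mathcal C_d$ are kept. When $(a,b)$ is processed, every edge on a detour from $a$ to $b$ has already been processed. So $\mathcal U$ and $\mathcal C_d$ have the same $(a,b)$-cuts, and each of these is a cut of $\mathcal G$.

**Case 1: $(a,b)\in\mathcal C_d$.** If $\kappa_{\mathcal C_d}(a,b)\ge d$, the edge is kept. Otherwise it lies in $\mathcal H_d\subseteq\mathcal G$. By (1), any test we pick shows a change, so it is again kept.

**Case 2: $(a,b)\notin\mathcal C_d$.** The minimum $(a,b)$-cuts of $\mathcal G$ have size less than $d$, and they are cuts of $\mathcal C_d$ by Lemma 1(1). The first check therefore passes, and so does the second, by completeness. Since $(a,b)\notin\mathcal G$, the chosen test shows no change by (1), and the edge is deleted. ∎

### A.4 Proof of Lemma 3

Since $(a,b)\notin\mathcal G$, the $(a,b)$-cuts of $\mathcal G$ are exactly the blockers of $\mathrm{PA}_{\mathcal G}(b)$ that omit $b$. No path to a parent of $b$ passes through $b$, so a minimum blocker omits $b$. Hence $Z$ is a minimum cut. Any set that blocks $Z$ in $\mathcal C$ also blocks it in $\mathcal G\subseteq\mathcal C$. So $Z$ is closest in $\mathcal C$ as well.

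**Choice of $v$.** Let $R$ and $R^+$ be the sets of vertices reachable from $a$ in $\mathcal G-Z$ and in $\mathcal C-Z$, both including $a$. The edge $(a,b)\in\mathcal C$ shows that $b\in R^+\setminus R$. Let $v$ be the first vertex of $R^+\setminus R$ in a topological order of $\mathcal C$. Put $P=\mathrm{PA}_{\mathcal H}(v)$.

**Blocking.** Suppose $w\in P\cap R^+$. Since $w$ precedes $v$, we have $w\in R$. But $(w,v)\in\mathcal H\subseteq\mathcal G$ and $v\notin Z$, so $v\in R$, a contradiction. Thus $P\cap R^+=\emptyset$. This says that $a\notin P$ and that $Z$ blocks $P$ in $\mathcal C$.

**Rank.** The vertex $v$ has a parent $u\in R^+$ in $\mathcal C$, and $u\in R$ by the choice of $v$. We have just seen that $u\notin P$, so $(u,v)\in\mathcal C\setminus\mathcal H$. By Lemma 1(3), there are $c$ internally disjoint detours from $u$ to $v$ in $\mathcal H$.

Each of them meets $Z$, because $u\in R$ and $v\notin R$. Let $z_i$ be the last vertex of $Z$ on the $i$-th detour. Let $Q_i$ be the part of that detour from $z_i$ to the predecessor of $v$. The paths $Q_i$ are disjoint and end in $P$. Their vertices after $z_i$ lie outside $Z$. These vertices also lie outside $R$, since they reach $v$ in $\mathcal G-Z$.

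Because $\rho^{\mathcal G}_a(Z)=|Z|$, fact (F1) gives paths in $\mathcal G$ from $a$ to all vertices of $Z$ that pairwise share only $a$. Each meets $Z$ only at its end, so its other vertices lie in $R$. Join the path ending at $z_i$ to $Q_i$. This gives $c$ paths in $\mathcal G$ from $a$ to $P$ that pairwise share only $a$. Therefore $\rho_a^{\mathcal C}(P)\ge c$.

Extending these paths to $v$ gives $\kappa_{\mathcal G}(a,v)\ge c$, so $(a,v)\in\mathcal C\setminus\mathcal H$. ∎

### A.5 Proof of Lemma 5

Work in $\mathcal C$ with source $a$. Start from $Y_0=\mathrm{cl}(\mathrm{PA}_{\mathcal H}(v))$. A *move* chooses $x\in Y$ with $a\notin\mathrm{PA}_{\mathcal C}(x)$ and replaces $Y$ by $Y'=\mathrm{cl}(Y\cup\mathrm{PA}_{\mathcal C}(x))$. List the sets obtainable in at most $\kappa$ moves without ever exceeding size $\kappa$. There are at most $\sum_{i=0}^\kappa\kappa^i\le(\kappa+1)^\kappa$ of them.

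By Lemma 3 and (F3), $Y_0\subseteq\mathrm{span}(Z)$ and $|Y_0|\ge c$. Suppose $Y$ is closest, $Y\subseteq\mathrm{span}(Z)$, and there is some $x\in Y\setminus Z$. Then $Z$ blocks $x$ without containing it. So $a\notin\mathrm{PA}_{\mathcal C}(x)$, and $Z$ blocks $\mathrm{PA}_{\mathcal C}(x)$. The move at $x$ is thus allowed, and (F3) gives $Y'\subseteq\mathrm{span}(Z)$.

Since $Y$ is independent, some path from $a$ to $x$ avoids $Y\setminus\{x\}$. Its penultimate vertex is a parent of $x$ that $Y$ does not block, so it lies outside $\mathrm{span}(Y)$. Hence $|Y'|>|Y|$.

An independent subset of $\mathrm{span}(Z)$ has size at most $|Z|\le\kappa$. The process therefore reaches a subset of $Z$ within $\kappa$ moves. This subset is on the list and has size at least $c$. ∎

### A.6 Proof of Theorem 2

Let $j=\lceil\kappa/r\rceil\le\kappa$. Follow the rounds of Algorithm 1 with target $\mathcal C_{\kappa+1}=\mathcal G$. There are at most $\min(r,\kappa)$ rounds. Include the tests $(a,\emptyset)$ in the first one. By Lemma 2, it suffices to build in each round a complete batch with $\mathcal O((n/k)^j\log n)$ tests for each $a$.

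Let $\mathcal Y_a$ consist of the singletons in $V\setminus\{a\}$ and, after the first round, all the sets that Lemma 5 gives for $a$. It has $\mathcal O(n)$ members, each of size at most $\kappa$.

Every edge $(a,b)$ to be removed in this round has a minimum cut $Z$, of size at most $\kappa$, that is a union of at most $j$ members of $\mathcal Y_a$. In the first round this holds because $|Z|\le j$. In later rounds $|Z|\le c+j-1$, and Lemma 5 covers at least $c$ of its vertices by one member contained in $Z$.

If $k\le\kappa^2$, test every such union of size at most $\kappa$. There are $\mathcal O(n^j)=\mathcal O((n/k)^j)$ of them.

If $k>\kappa^2$, split $\mathcal Y_a$ into $\mathcal O(n/k)$ groups of at most $\lfloor(k-1)/\kappa^2\rfloor$ members. Let $W$ range over the vertex sets covered by at most $j$ groups. There are $\mathcal O((n/k)^j)$ such sets, each has at most $k-1$ vertices, and one of them contains $Z$.

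To exclude $b$, we use a cover-free family (Kautz and Singleton, 1964). Fix a family $\mathcal F$ of subsets of $V$ such that, whenever $|Z|\le\kappa$ and $b\notin Z$, some $F\in\mathcal F$ contains $Z$ and omits $b$. A uniformly random subset serves a given pair $(Z,b)$ with probability at least $2^{-\kappa-1}$, and there are at most $n^{\kappa+1}$ pairs. By a union bound, such a family exists with $|\mathcal F|=\mathcal O(\log n)$.

The tests $(a,W\cap F)$, over all $a$, $W$ and $F\in\mathcal F$, form a complete batch of the required size. ∎

### A.7 Proof of Lemma 6

To check II faithfulness, fix disjoint $A,B$ and $a\in A$, and suppose that $a\to w$ is the only path from $a$ to $w$ in $\mathcal G_\pi-B$.

**First model.** Variables take values in the subsets of $V$. An intervened variable $u$ takes the value $\{u\}$. Every other variable takes the union of its parents' values, which is $\emptyset$ if it has no parents.

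The values of non-sinks do not depend on $\pi$. Consider a sink $b\notin S$ at depth $\ell$. Its parents $\pi_b(t)$ with $t<\ell$ contribute themselves. If $\ell\le h$, then $\pi_b(\ell)\notin S$ is a child of every vertex in a higher layer, so it contributes $S\cap\bigcup_{t>\ell}L_t$. The remaining parents contribute subsets of this set. This proves the formula.

Under $I(B)$, the value of $w$ is a subset of $B$. Under $I(A\cup B)$, it contains $w$ if $w\in A$, and it contains $a$ otherwise. So $w$ changes.

**Second model.** Each non-sink $u$ is a pair of signs $(\xi_u,\eta_u)\in\{\pm1\}^2$, independent given its parents, with conditional means
$$0\qquad\text{and}\qquad\frac1{2n}\sum_{x\in\mathrm{PA}(u)}\xi_x.$$
Intervening on $u$ draws independent signs with means $1/2$ and $0$. Each sink $b$ is one sign with conditional mean
$$\sum_{t=0}^h2^{-t-2}\prod_{i=0}^t\xi_{\pi_b(i)}.$$
Intervening on $b$ draws a sign with mean $-1/2$. All these means lie in $[-1/2,1/2]$, so the model is strictly positive.

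Under $I(S)$, the signs $\xi_u$ are independent, with mean $1/2$ on $S$ and $0$ elsewhere. A sink $b\notin S$ therefore has mean $\sum_{t<\ell_b(S)}2^{-2t-3}$, which is nonnegative and strictly increasing in the depth. A non-sink $u\notin S$ has $\mathbb E\eta_u=|\mathrm{PA}(u)\cap S|/(4n)$, and its law does not depend on $\pi$.

If $w\in A$, it changes because its intervened law differs from all its non-intervened laws. If $w\notin A$ is a non-sink, it changes because it gains an intervened parent. If $w\notin A$ is a sink, write $a=\pi_w(t)$. For every $t'<t$, the set $B$ must meet the detour $a\to\pi_w(t')\to w$. Hence $\ell_w(B)=t<\ell_w(A\cup B)$, and $w$ changes. ∎

### A.8 Proof of Theorem 3

Choose all $\pi_b(t)$ with $t\ge1$ independently and uniformly. For part 1, use the first model of Lemma 6, and call each intervention $S$ a *request*. For part 2, use the second model, call each test $(a,Z)$ a request, and write $S=Z\cup\{a\}$.

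Let $N$ be the expected number of requests. Say that a request *concerns* a sink $b$ if $\pi_b(0)\in S$, and let $N_b$ count such requests. A request concerns at most $k$ sinks, so we can fix a sink $b$ with $\mathbb EN_b\le kN/m$.

**A truncated run.** Run a second copy of the algorithm with the same coins and the same $\pi$. In round $i$, compute its answers from Lemma 6 with $\ell_b$ replaced by $\min(\ell_b,is+1)$. If the algorithm is undefined on these answers, let it stop with an arbitrary output.

Condition on the coins and on the parents of the other sinks. The truncated answers in round $i$ depend only on $\pi_b(0),\dots,\pi_b(is)$. The requests in round $i$ thus depend only on $\pi_b(0),\dots,\pi_b((i-1)s)$. The output does not depend on $\pi_b(rs+1)=\pi_b(h)$, so it equals $\mathcal G_\pi$ with probability at most $1/m$.

**Wrong answers.** Call a request of the truncated run *bad* if its answer differs from the true answer. A bad request concerns $b$. Fix a request in round $i$, and condition also on $\pi_b(0),\dots,\pi_b((i-1)s)$.

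In part 1, the request is bad only if $\ell_b(S)>is+1$. This requires $S$ to contain the $s+1$ independent uniform vertices $\pi_b((i-1)s+1),\dots,\pi_b(is+1)$. The conditional probability is at most
$$p=(k/m)^{s+1}.$$

In part 2, a sink $b\notin S$ truly changes exactly when $\ell_b(Z)\le h$ and $a=\pi_b(\ell_b(Z))$. Truncation alters this answer only when $\ell_b(Z)\ge is+1$. A bad test must therefore have $a\in L_t$ for some $t\ge is+1$, and $\pi_b(t)=a$. Its set $Z$ must also contain the $s$ vertices $\pi_b((i-1)s+1),\dots,\pi_b(is)$. The layer $t$ is determined by $a$, so the conditional probability is at most
$$p=(k/m)^s/m.$$

**Comparing the runs.** Put $Q=1/(8p)$. List the requests of the truncated run by round, using a fixed order within each round, and mark the first $\lfloor Q\rfloor$ that concern $b$. Whether a request in round $i$ is marked is determined by the variables conditioned on above. The expected number of marked bad requests is therefore at most $Qp=1/8$.

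Suppose that no marked request is bad and that $N_b\le Q$ in the true run. Then the two runs coincide, by induction on the round. Indeed, if they agree before round $i$, they submit the same batch in round $i$. Every request in that batch that concerns $b$ is marked, so they receive the same answers.

By Markov's inequality,
$$\frac12\le\Pr(\text{success})\le\Pr(N_b>Q)+\frac18+\frac1m\le\frac{8pkN}{m}+\frac14.$$
Thus $N\ge m/(32kp)$. The two values of $p$ give the two bounds. Since $N$ is an average over $\pi$, some fixed $\pi$ attains each bound.

**Other models for part 1.** The argument for part 1 applies unchanged to the second model if the algorithm sees all marginals, since these depend on $\pi$ only through the depths.

For the linear Gaussian version, give $\mathcal G_\pi$ unit edge weights and standard Gaussian noise. Let the intervention on $u$ draw from $\mathcal N(\delta_u,1)$, where the $\delta_u$ are linearly independent over $\mathbb Q$. Under $I(S)$, the mean of $w$ is $\sum_{u\in S}n_u\delta_u$, where $n_u$ counts the paths from $u$ to $w$ that meet $S$ only at $u$. Note that $n_u>0$ exactly when $u$ belongs to the value of $w$ in the first model.

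If that value under $I(A\cup B)$ meets $A$, then the mean of $w$ differs from its mean under $I(B)$. If it does not meet $A$, then $w$ is unreachable from $A$ in $\mathcal G_\pi-B$, and it is unchanged by locality. The Gaussian model is therefore II faithful, and all its change sets can be computed from the first model's outcomes on the same interventions. The bound of part 1 follows for algorithms that see only change sets. ∎
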